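# HOW MANY INTERVENTIONS DOES A VALID ANSWER REQUIRE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many randomized trials does it take to show, with prescribed error and prescribed power, that a bounded effect exceeds a threshold? Anonymous (2026) solve the optimal evidence rate in a model with two histories and two noise values. We extend that solution to every history space and bounded response law. We then determine the optimal power, which a rate only bounds. Let $\Delta$ be the margin, $V$ the residual variance, and $L$ the downward range of the adjusted score. Under two tail conditions, the largest power $\pi$ of a level-$a$ procedure with $n$ trials asymptotically solves

$$n\Delta=\int_a^\pi\max\left\{\frac Lp,\ \frac{\sqrt{nV}}{\varphi(\Phi^{-1}(p))}\right\}dp .$$

This frontier has normal, mixed, and rare-response regimes. An explicit test with finite-sample error control attains it, and its inputs can be learned within the budget. When $V$ has order $1/n$, every betting test falls short outside the rare-response regime, as does Gaffke's test. At level 0.025 and power 0.8, the limiting saving over Gaffke's test is 25–33% of the trials in three examples.

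## 1 INTRODUCTION

A good response predictor can leave very little noise in an intervention experiment. How many trials should the experimenter then plan? The normal sample-size formula tends to zero with the noise. A valid test must still exclude rare opposing responses, and this takes a number of trials proportional to $1/\Delta$.

Anonymous (2026) describe this tension through the optimal evidence rate $I_H$. Their main result, Proposition 3, evaluates $I_H$ when history and noise are independent fair signs. It gives three adjustment regimes, a joint noise–margin limit, and the expected crossing time of an oracle. Three questions remain. The solution relies on the symmetry of that family. Its consequence for power $\pi$, the inequality $nI_H\ge\mathrm{kl}(\pi,a)$, is only a necessary condition. Its learner is shown to match the oracle only as $a\to0$.

We first remove the symmetry. One scalar equation gives the rate, the adjustment, and the matching null for every bounded law.

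Our main result, Proposition 2, replaces the necessary condition with the exact limiting power. The hardest null spends part of the margin on responses that are never observed and the rest on a small tilt of the noise. The division depends on the requested error and power, so the rate alone cannot determine it. One consequence is a finite noise threshold above which the normal sample-size formula is attainable with finite-sample validity.

We then ask which procedures reach the frontier. A learner does so at a fixed error level. When noise and range both matter, no choice of predictable evidence factors does, even with full knowledge of the alternative. Finally, we extend the noise–margin limit beyond the binary family and attain its low-noise branch in expected time without an oracle.

## 2 Related work

**Optimal evidence and expected time.** The duality between log growth and information projection is established for bounded means (Honda & Takemura, 2015) and for general nulls (Larsson et al., 2025; 2026). Proposition 1 evaluates this duality and extends the endpoint construction of Anonymous (2026); we claim only its explicit form. Agrawal et al. (2025) and Waudby-Smith et al. (2025) relate the rate to expected stopping time. Orabona (2026) gives a sharp formula for a bounded scalar score, uniformly over alternatives as $a\to0$. At a fixed level and zero variance he obtains the order $1/\Delta$. Proposition 5 gives the exact constant at a fixed level while also learning the adjustment.

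**Efficient finite-sample inference.** Romano & Wolf (2000) and Austern & Mackey (2022) combine finite-sample validity with normal-theory efficiency. We borrow their idea of calibrating with an explicit approximation error. Gaffke's (2005) test is valid (Vlassis & Thomas, 2026) and efficient at a fixed law (Ming et al., 2026). Zhu & Duchi (2026) show that Hellinger distance separates trivial power from power tending to one, and they study local optimality. We know of no earlier formula for optimal power when $nV$ has a positive finite limit, even without histories. Our lower bound combines two classical devices: rare contamination (Bahadur & Savage, 1956) and local tilting (van der Vaart, 1998, Chapter 25).

**Betting with a deadline.** Voráček & Orabona (2025) and Taga et al. (2026) adapt stakes to a fixed horizon. Martinez-Taboada & Ramdas (2026) show that betting can attain normal-theory efficiency at a fixed law. Proposition 4 shows that no betting rule remains optimal throughout the joint noise–margin limit.

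## 3 Evidence, power, and valid answers

Trials $(H,A,U)$ are independent and identically distributed, and we count trials within one history group. The history $H$ takes values in any measurable space. Assignment $A\in\{0,1\}$ is fair and independent of $H$, and $U\in[0,1]$. Fix a threshold $\delta\in(-1,1)$ and a directional error level $a\in(0,1)$. Put $d=1+\delta$, $\ell=\log(1/a)$, and

$$W=2A-1,\qquad Z=1+W(2U-1)\in[0,2].$$

The effect is $T=\mathbb EZ-1$, and $Z=0$ is the response most opposed to it. The null class $\mathcal Q$ contains all such laws with $T\le\delta$. For an alternative $P$ with $\Delta=T-\delta>0$, define

$$m(H)=\mathbb E[2U-1\mid H],\qquad \xi=Z-Wm(H)-1-T,\qquad V=\mathbb E\xi^2. \tag{1}$$

Then $\mathbb E\xi=0$, $|\xi|\le3$, and $\mathbb E[\xi\mid H,W]=\mathbb E[\xi\mid H]$. A bounded adjustment $r$ gives the score

$$X^r=Z-Wr(H)-d=\Delta+\xi+W\{m(H)-r(H)\}. \tag{2}$$

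This score is at least $-L_r$, where $L_r=d+\sup|r|$. Its mean is nonpositive under every null.

A procedure is *valid* if, under each $Q\in\mathcal Q$, it answers "$T>\delta$" with probability at most $a$. It may be sequential and randomized. Write $\beta_n(P)$ for the supremum, over valid procedures, of the probability under $P$ of answering within $n$ trials. This supremum includes procedures designed with knowledge of $P$. A *valid factor* is a function $f\ge0$ with $\mathbb E_Qf\le1$ throughout $\mathcal Q$. The information rate is $I_H=\inf_{Q\in\mathcal Q}D(P\|Q)$.

The binary family of Anonymous (2026) has $m(H)=hH$ and $\xi=\sigma Y$, where $H,W,Y$ are independent fair signs.

### 3.1 One equation gives the information frontier for every law

For $\kappa\ge0$, $|r|\le\kappa$, and $w=\pm1$, define

$$S_w(H;\kappa,r)=\mathbb E\left[\frac1{Z+\kappa-wr}\,\Big|\,H,\,W=w\right],\qquad M(\kappa)=(d+\kappa)\,\mathbb E\min_{|r|\le\kappa}\max_wS_w(H;\kappa,r). \tag{3}$$

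Infinite values are allowed. Let $r_\kappa(H)$ be the minimizing $r$.

**Proposition 1 (General information frontier)** *Let $P$ be any law with $\Delta>0$. If $M(0)\le1$, take $\kappa=0$. Otherwise $M(\kappa)=1$ has a positive root; take any such root. Then*

$$f^*=\frac{Z+\kappa-Wr_\kappa(H)}{d+\kappa},\qquad I_H=\mathbb E_P\log f^*=\max_{f\text{ valid}}\mathbb E_P\log f, \tag{4}$$

*and $f^*=dP/dQ^*$ for a null with $T_{Q^*}=\delta$. Every valid procedure has expected answer time at least $\ell/I_H$. The product of the factors $f^*$ reaches $1/a$ in expected time at most $(\ell+\operatorname{ess\,sup}\log f^*)/I_H$.*

Zero adjustment corresponds to $\kappa=0$. Otherwise, each history either equalizes the two harmonic means in Equation (3) or is clipped at $\pm\kappa$. In the binary family, $r_\kappa(H)=\min(h,\kappa)H$ and

$$M(\kappa)=\frac{(d+\kappa)D}{D^2-\sigma^2},\qquad D=d+\kappa+\Delta-(h-\kappa)_+ .$$

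With stake $\lambda=1/(d+\kappa)$, the cases $\kappa\ge h$, $0<\kappa<h$, and $\kappa=0$ recover the full, partial, and zero-adjustment formulas of Anonymous (2026).

### 3.2 The exact power frontier has three regimes

Let the alternative $P_n$ vary with the budget, and put $b_n=1+\sqrt{nV_n}$. We call the sequence *regular with range $L$* if, for every $\epsilon>0$,

$$nP_n\{d+|m|>L+\epsilon\}\to0,\qquad nP_n\{d+|m|>L-\epsilon\}\to\infty, \tag{R1}$$

$$nb_n^{-2}\,\mathbb E\big[\xi^2;\ |\xi|>\epsilon b_n\big]\to0. \tag{R2}$$

Condition (R1) holds with $L=d+\operatorname{ess\,sup}|m|$ whenever the law of $m(H)$ is fixed. Condition (R2) is a Lindeberg condition. It is automatic if $nV_n\to0$ or $nV_n\to\infty$, and it holds whenever $\mathbb E\xi^4=O(V_n^2)$. Continuous histories, skewed noise, unequal arm variances, and heterogeneous effects are all allowed.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z_p=\Phi^{-1}(1-p)$. For $s,L\ge0$, not both zero, set

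$$F(\pi;s,L)=\int_a^\pi\max\left\{\frac Lp,\frac s{\varphi(z_p)}\right\}dp,\qquad \Pi(t,s,L)=\sup\{\pi\in[a,1):F(\pi;s,L)\le t\}. \tag{5}$$

The ratio $\varphi(z_p)/p$ decreases continuously from $\infty$ to $0$. Let $p_0=p_0(s,L)$ be the point where it equals $s/L$, with $p_0=1$ if $s=0$ and $p_0=0$ if $L=0$.

**Proposition 2 (Sharp power frontier)** *For every regular sequence,*

$$\beta_n(P_n)-\Pi\big(n\Delta_n,\sqrt{nV_n},L\big)\longrightarrow0. \tag{6}$$

*For $\pi\in(a,1)$, the frontier has the closed form*

$$F(\pi;s,L)=\begin{cases}s(z_a-z_\pi),&p_0\le a,\\ L\log(p_0/a)+s(z_{p_0}-z_\pi),&a<p_0<\pi,\\ L\log(\pi/a),&p_0\ge\pi.\end{cases} \tag{7}$$

*The smallest budget giving power $\pi$ is asymptotic to the positive root $n$ of $n\Delta=F(\pi;\sqrt{nV},L)$, provided this root tends to infinity and the laws are regular along it.*

We call the three cases the normal, mixed, and rare-response regimes. They are determined by $\chi=V/(L\Delta)$. The normal budget $V(z_a-z_\pi)^2/\Delta^2$ solves the frontier equation exactly when

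$$\chi\ge\frac{\varphi(z_a)}{a(z_a-z_\pi)}.$$

The noiseless budget $L\log(\pi/a)/\Delta$ solves it exactly when $\chi\le\varphi(z_\pi)^2/\{\pi^2\log(\pi/a)\}$. Between these thresholds, both budgets are too small.

### 3.3 A learner reaches the frontier, while betting falls short

The attaining test answers only if every score lies in a short window. A null with much mass outside the window seldom passes this check. A null with little mass outside cannot have a large mean inside. The cutoff covers every intermediate case.

> **Window test**
>
> 1. Before seeing the $k\ge3$ test trials, fix an adjustment $r$, an interval $J$ of length $\rho>0$, a tolerance $\zeta\in(0,a)$, and $\gamma\in(a,1]$. Put $\alpha=a/\gamma$.
> 2. Compute $\Sigma=\sum_iX_i^r$ and $\hat s^2=\frac k{k-1}\sum_i(X_i^r-\Sigma/k)^2$.
> 3. If all scores lie in $J$ and $\Sigma>\widehat C$, answer with probability $\gamma$.

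The cutoff is

$$\widehat C=\max_{\alpha\le p\le1}\left\{kL_r\big[(p/\alpha)^{1/k}-1\big]+\hat s\,z_{p-\zeta}+\frac{\rho(1+|z_{p-\zeta}|)}\zeta\right\}. \tag{8}$$

The learner receives only $a$, $\delta$, a budget $n\ge20$, and a target power $\pi\in(a,1)$. It fits $r$ on the first $j=\lceil n/\log n\rceil$ trials. On the next $j$ trials it computes the mean $\bar X$ and empirical variance $\widehat V$ of the scores. It then runs the window test on the remaining trials, with $J$ centered at $\bar X$ and

$$\rho=\frac{1+\sqrt{n\widehat V}}{\sqrt{\log n}},\qquad \zeta=\frac a{(\log n)^{1/4}},\qquad \gamma=\min\left\{1,\frac\pi{p_0(\sqrt{n\widehat V},L_r)}\right\}.$$

**Proposition 3 (Attainment with learning)** *The window test and the learner are valid at every sample size for which they are defined. Suppose (R1) holds and*

$$\frac{n\mathbb E\xi^4}{b_n^4}=o\Big(\frac1{\log^2n}\Big),\qquad \frac{n\|r-m\|_{L^2(P_n)}^2}{b_n^2}=o_P\Big(\frac1{\log n}\Big),\qquad L_r-L=o_P(b_n). \tag{9}$$

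*If $\liminf\beta_n(P_n)>\pi$, the learner's power has lower limit at least $\pi$. Cell means satisfy the last two conditions on any finite history space in which every history has probability at least $(\log n)^3/n$.*

Here the cell-mean fit is $r(h)=(\bar Z_{h,+}-\bar Z_{h,-})/2$, set to zero if either arm is unobserved. The number of histories may grow almost linearly with the budget. The first condition holds whenever $\mathbb E\xi^4=O(V_n^2)$.

A *betting test* multiplies valid factors, each chosen from earlier trials, to form a wealth $K_n$. It answers with conditional probability at most $aK_n$. Freezing the wealth at a crossing shows that this class includes continuous monitoring at threshold $1/a$. *Gaffke's test* answers when $\Pr(\sum_{i=1}^nG_iX_i^r\le L_rG_0\mid\text{data})\le a$, for independent standard exponentials $G_i$.

**Proposition 4 (Strict loss of existing procedures)** *Let a regular sequence satisfy $nV_n\to s^2\in(0,\infty)$ and $\beta_n(P_n)\to\pi$, where $\max\{a,p_0(s,L)\}<\pi<1$. Every sequence of betting tests has upper limiting power strictly below $\pi$. The same holds for Gaffke's test with the true adjustment, clipped as in Appendix A.2.*

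A betting test remains valid when the null law changes in response to earlier data. The proof shows that protection against one such change, halfway through the experiment, already costs power.

### 3.4 The noise–margin limit extends to general laws

**Proposition 5 (Rate and expected time)** *(i) For a regular sequence with $n\Delta_n/b_n$ bounded away from zero and infinity,*

$$I_H\sim\begin{cases}\Delta/L-V/(2L^2),&V\le L\Delta,\\ \Delta^2/(2V),&V\ge L\Delta.\end{cases} \tag{10}$$

*(ii) Let the history space be finite, with fixed positive probabilities. Suppose $\Delta\to0$, $\|\xi\|_\infty\to0$, $d+\max|m|\to L$, and $\limsup V/\Delta\le L$. Wait until every history–arm cell has been observed. Then multiply the factors $1+X_i^{r_i}/L_{r_i}$, where $r_i$ is the cell-mean fit on earlier trials. Answering at the first time $\tau$ that wealth reaches $1/a$ is valid, and $\mathbb E\tau\sim\ell/I_H$ for every fixed $a$.*

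Part (i) contains Equation (9) of Anonymous (2026). Part (ii) matches the lower bound in Proposition 1 and counts all fitting trials. In this range, learning has no first-order cost even at an ordinary error level.

## 4 From the power frontier to trial counts

Take $a=0.025$ and $\pi=0.8$. The rare-response regime is $\chi\le0.035$, and the normal regime begins at approximately $\chi=0.834$. Table 1 evaluates the limiting formulas at the three points where $p_0$ equals $0.5$, $0.1$, and $0.025$.

Table 1: Limiting budgets for power 0.8, in units of $L/\Delta$. Entries are rounded evaluations of formulas and involve no simulation.

| | $\chi=0.174$ | $\chi=0.602$ | $\chi=0.834$ |
|---|---|---|---|
| Information bound $\mathrm{kl}(\pi,a)/I_H$ | 2.7 | 3.5 | 4.2 |
| Normal formula | 1.4 | 4.7 | 6.5 |
| **Exact frontier** | **3.7** | **5.1** | **6.5** |
| Oracle betting at stake $1/L$ | 4.8 | 7.0 | 8.8 |
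| Gaffke's test with true adjustment | 4.9 | 7.6 | 9.2 |

The betting row refers to the binary family, where stake $1/L$ is first-order growth-optimal at these values. By Donsker's theorem, its log wealth converges to Brownian motion with drift $1-\chi/2$ and variance $\chi$. The entry is the 0.8 quantile of the crossing time. The last row uses the limiting power in Appendix A.7.

The information bound understates the required budget by 27–36%. The frontier saves about a quarter of the trials used by growth-optimal betting, and 25–33% of those used by Gaffke's test.

## 5 Discussion

Near the threshold, three quantities determine both the evidence rate and the attainable power: margin, residual variance, and score range. The rate governs expected duration when the experiment can continue indefinitely. Equation (7) governs an experiment that must finish within a budget.

Error control for the window test holds at each sample size, but its optimality is asymptotic. The last term in Equation (8) is conservative, and we claim no advantage at small budgets. The test also relies on identically distributed trials, so betting remains preferable when drift is a concern. Finally, (R2) excludes alternatives whose variance comes from a bounded expected number of large residuals. Proposition 1 gives their rate, but we do not determine their optimal power.

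## AI USE STATEMENT

A language model wrote this manuscript, including its proofs and numerical evaluations. They have not been machine-checked.

## A Matching nulls and attaining procedures

### A.1 The general information frontier

We prove Proposition 1.

**The root exists.** Fix a history and $\kappa>0$. On $[-\kappa,\kappa]$, $S_+$ is strictly increasing in $r$ and $S_-$ is strictly decreasing. Both are finite in the interior and continuous as maps into $(0,\infty]$. Thus $r_\kappa$ is their crossing point, or an endpoint if they do not cross. It is measurable because it is determined by comparisons at rational $r$. At this point,

$$S_w<S_{-w}\quad\Longrightarrow\quad wr_\kappa=\kappa. \tag{11}$$

This implication is trivial when $\kappa=0$.

Write $S(\kappa)=\min_r\max_wS_w$. Taking $r=0$ gives $S(\kappa)\le1/\kappa$. As a partial minimum of a jointly convex function, $S$ is convex, and hence continuous on $(0,\infty)$. Dominated convergence makes $M$ continuous there. Moreover,

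$$\max_w\mathbb E[(Z+2\kappa)^{-1}\mid H,W=w]\le S(\kappa)\le S(0),$$

so monotone convergence gives $M(0+)=M(0)$.

For large $\kappa$, take $r=m(H)$. The bounded variable $Z-Wm(H)$ has conditional mean $\mathbb E[Z\mid H]$ in both arms. Therefore $S_w=\kappa^{-1}-\kappa^{-2}\mathbb E[Z\mid H]+O(\kappa^{-3})$ uniformly, and

$$M(\kappa)\le1-\Delta/\kappa+O(\kappa^{-2})<1.$$

A positive root consequently exists if $M(0)>1$.

**The matching null.** At the chosen $\kappa$, we have $\mathbb E_P(1/f^*)\le M(\kappa)\le1$. Hence $f^*>0$ almost surely. Since $f^*$ is bounded above, $\log f^*$ is integrable.

Relative to the law of $(H,W)$, the measure $dP/f^*$ gives branch $(H,w)$ mass $(d+\kappa)S_w$. In that branch, add mass

$$(d+\kappa)\{S(\kappa)-S_w\}+1-M(\kappa)$$

at $Z=0$. The resulting measure $Q^*$ has total mass one and equal mass in both arms at each history. By Equation (11) and the choice of $\kappa$, mass is added only where $f^*=0$. Thus $f^*dQ^*=dP$.

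Every fair law satisfies $\mathbb E_Qf^*=1+(T_Q-\delta)/(d+\kappa)$. It follows that $f^*$ is valid and $T_{Q^*}=\delta$. Jensen's inequality gives $\mathbb E_P\log f\le D(P\|Q)$ whenever $\mathbb E_Qf\le1$. Apply this to $(f^*,Q)$ and to $(f,Q^*)$. Since $D(P\|Q^*)=\mathbb E_P\log f^*$, Equation (4) follows. Also $I_H>0$, because $P\ne Q^*$.

**Expected time.** If a valid procedure answers at time $\tau$ with $\mathbb E_P\tau<\infty$, Jensen's inequality and Wald's identity give

$$a\ge Q^*(\tau<\infty)\ge\mathbb E_P\prod_{i\le\tau}\frac1{f_i^*}\ge e^{-I_H\mathbb E_P\tau}.$$

For the oracle crossing time, Wald's identity at $\tau\wedge j$ gives $I_H\mathbb E(\tau\wedge j)\le\ell+\operatorname{ess\,sup}\log f^*$. Let $j\to\infty$. ∎

### A.2 Normalization and a two-part competing null

We now omit the index $n$ on $P,\Delta,V,b$. Each asymptotic claim may be checked on subsequences where

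$$(n\Delta,\sqrt{nV},L)/b\longrightarrow(t,s,R),\qquad t\in[0,\infty]. \tag{12}$$

Condition (R1) implies $L\ge d$. Also $s+R/L=1$, so $s$ and $R$ are not both zero. From here on, $F(\pi)=F(\pi;s,R)$ and $p_0=p_0(s,R)$. By (R2), Lindeberg's theorem and its accompanying weak law for squares give

$$b^{-1}\sum_{i\le n}\xi_i\Rightarrow sN,\qquad b^{-2}\sum_{i\le n}\xi_i^2\to s^2\ \text{ in probability}, \tag{13}$$

where $N$ is standard normal.

Choose $\epsilon_n\downarrow0$ so slowly that (R1) holds at $\epsilon_n$ and the expression in (R2) at $\epsilon_n$ is $o(\epsilon_n^2)$. Then $nP(|\xi|>\epsilon_nb)\to0$. Let $r^\circ$ be $m$ clipped at $\pm(L-d+\epsilon_n)$. It satisfies $L_{r^\circ}\to L$ and

$$n\|r^\circ-m\|_2^2\le nP(r^\circ\ne m)\to0.$$

**Lemma 6** *Let $x,y\ge0$ satisfy $Rx+sy>t$, with $x=0$ if $R=0$ and $y=0$ if $s=0$. Put $\eta=y/\sqrt{nV}$, interpreted as zero when $y=0$. For large $n$ there is a null $Q$ with $dQ\ge q\,dP$, where $q>0$ and*

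$$n\mathbb E\log q\to-x-y^2/2,\qquad n\operatorname{Var}(\log q+\eta\xi)\to0. \tag{14}$$

*Proof.* Let $\xi'=\xi\mathbf 1\{|\xi|\le\epsilon_nb\}$ and

$$\tilde\xi=\xi'-\mathbb E[\xi'\mid H,W]+\mathbb E[\xi'\mid H]-\mathbb E\xi'.$$

This is the orthogonal projection of $\xi'$ onto the centered variables whose conditional mean given $(H,W)$ depends only on $H$. That space contains $\xi$. If $y>0$, then $s>0$, and so

$$\|\tilde\xi-\xi\|_2^2\le\|\xi'-\xi\|_2^2=o(V),\qquad \|\eta\tilde\xi\|_\infty\le4\eta\epsilon_nb\to0.$$

Tilt $P$ by the density $1-\eta\tilde\xi$. Assignment remains fair and independent of history. The effect falls by $\eta\mathbb E[\xi\tilde\xi]=(sy+o(1))b/n$.

Next let $B=\{d+|m|>L-\epsilon_n,\ Wm\ge0\}$. Condition (R1) gives $nP(B)\to\infty$. On $B$, reset $Z$ to zero with probability $\theta=x/\{nP(B)\}\to0$. Call the resulting law $Q$. The reset leaves the tilted law of $(H,W)$ unchanged.

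If $x>0$, then $R>0$ and $nV$ is bounded. Since $Z\ge L-\epsilon_n+\xi$ on $B$,

$$\mathbb E_P[Z\mid B]\ge L-\epsilon_n-\sqrt{V/P(B)}=L-o(1).$$

The reset therefore lowers the effect by a further $\theta\,\mathbb E_P[(1-\eta\tilde\xi)Z;B]\ge(Rx-o(1))b/n$. The total reduction eventually exceeds $\Delta$, so $Q\in\mathcal Q$.

Take $q=(1-\eta\tilde\xi)(1-\theta\mathbf 1_B)$. Taylor expansion gives

$$n\mathbb E\log(1-\eta\tilde\xi)\to-y^2/2,\qquad n\|\log(1-\eta\tilde\xi)+\eta\xi\|_2^2\to0.$$

Also $nP(B)\log(1-\theta)\to-x$ and $nP(B)\log^2(1-\theta)\to0$. These four limits prove Equation (14). ∎

### A.3 No valid procedure exceeds the frontier

The first term of the integrand in Equation (5) is the larger one below $p_0$, and the second is the larger one above it. Since $dz_p/dp=-1/\varphi(z_p)$, integration gives Equation (7).

Fix $\pi\in(a,1)$ and put

$$p=\min\{\pi,\max(a,p_0)\},\qquad x=\log(p/a),\qquad y=z_p-z_\pi. \tag{15}$$

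Then $Rx+sy=F(\pi)$, with $x=0$ if $R=0$ and $y=0$ if $s=0$.

Suppose $F(\pi)>t$. Lemma 6 and Equation (13) give, under $P$,

$$\Lambda_n=\prod_{i\le n}q_i\Rightarrow\Lambda=e^{-x-yN-y^2/2}.$$

Let $\psi_n$ be a valid procedure's conditional probability of answering within $n$ trials. Then $\mathbb E_P[\psi_n\Lambda_n]\le\mathbb E_Q\psi_n\le a$. For each $\nu>0$, we have $\psi_n\le\nu\psi_n\Lambda_n+(1-\nu\Lambda_n)_+$. Hence

$$\limsup\beta_n\le\nu a+\mathbb E(1-\nu\Lambda)_+ .$$

If $y=0$, take $\nu=e^x=\pi/a$. The bound equals $\pi$. If $y>0$, choose $\nu$ so that $\{\nu\Lambda<1\}=\{N>z_\pi\}$. Since

$$\mathbb E[\Lambda;N>z_\pi]=e^{-x}\Pr(N>z_\pi+y)=e^{-x}p=a,$$

the bound again equals $\pi$. Thus $F(\pi)>t$ implies $\limsup\beta_n\le\pi$.

### A.4 Finite-sample validity of the window test

We use Theorem 1.1 of Goldstein (2010). If independent centered variables $Y_i$ have total variance $v^2>0$, the Wasserstein-1 distance between $v^{-1}\sum Y_i$ and a standard normal is at most $v^{-3}\sum\mathbb E|Y_i|^3$.

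First suppose the $k$ scores are iid in an interval of length $\rho$, with mean $\mu$ and variance $v^2/k$. On an extended probability space, the theorem supplies a standard normal $N$ with $\mathbb E|\Sigma-k\mu-vN|\le\rho$. For $k\ge3$, the usual moment formulas for the sample variance give

$$\mathbb E\hat s^2=v^2,\qquad \operatorname{Var}(\hat s^2)\le k\,\mathbb E(X-\mu)^4\le\rho^2v^2.$$

Therefore $\mathbb E|\hat s-v|\le\mathbb E|\hat s^2-v^2|/v\le\rho$. Both bounds by $\rho$ are trivial when $v=0$.

For real $z$, the error $|\Sigma-k\mu-vN|+|z||\hat s-v|$ thus has mean at most $\rho(1+|z|)$. Markov's inequality yields

$$\Pr\left\{\Sigma>k\mu+\hat sz+\frac{\rho(1+|z|)}\zeta\right\}\le1-\Phi(z)+\zeta. \tag{16}$$

Now take any null $Q$. Let $e=Q(X^r\notin J)$ and $\omega=(1-e)^k$. If $\omega\le\alpha$, the answer probability is at most $\gamma\alpha=a$.

Otherwise put $p=\alpha/\omega\in[\alpha,1)$. Conditional on all scores lying in $J$, they are iid with some mean $\mu$. The null constraint gives $0\ge(1-e)\mu-eL_r$, so

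$$k\mu\le kL_r(\omega^{-1/k}-1)=kL_r[(p/\alpha)^{1/k}-1].$$

Equation (16) at $z=z_{p-\zeta}$ bounds the conditional probability of $\Sigma>\widehat C$ by $p$. The answer probability is therefore at most $\gamma\omega p=a$. Conditioning on the two pilot blocks proves validity of the learner.

### A.5 The window test attains the frontier

Fix $\pi\in(a,1)$ with $F(\pi)<t$. Put $\gamma_0=\min(1,\pi/p_0)$ and $\alpha_0=a/\gamma_0<1$. Suppose all scores lie in $J$ with probability tending to one, and that, in probability,

$$\frac kn\to1,\quad \frac{n\|r-m\|_2^2}{b^2}\to0,\quad \frac{L_r}b\to R,\quad \gamma\to\gamma_0,\quad \zeta\to0,\quad \frac\rho{b\zeta^{3/2}}\to0. \tag{17}$$

We show that the limiting power is at least $\pi$.

Given the inputs, the terms $W_i(m-r)(H_i)$ are centered and have total second moment $o_P(b^2)$. Equations (2) and (13) therefore give $(\Sigma-k\Delta)/b\Rightarrow sN$ and $\hat s/b\to s$ in probability.

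**The limiting cutoff.** Once $\zeta\le a/2$, we have $p-\zeta\in[\zeta,1-\zeta]$ throughout Equation (8). Chebyshev's inequality then gives $|z_{p-\zeta}|\le\zeta^{-1/2}$. The last term in Equation (8) is consequently $o_P(b)$, uniformly in $p$.

Fix a small $\epsilon>0$. On $p\le1-\epsilon$, the other two terms divided by $b$ converge uniformly. On $p>1-\epsilon$, their normalized sum exceeds its value at $1-\epsilon$ by at most $-R\log(1-\epsilon)+o_P(1)$, because $z_p$ is decreasing. Letting $\epsilon\downarrow0$ gives

$$\widehat C/b\to C_0=\sup_{\alpha_0\le p<1}\{R\log(p/\alpha_0)+sz_p\}\quad\text{in probability}.$$

If $s=0$, then $\gamma_0=\pi$ and $C_0=R\log(\pi/a)=F(\pi)<t$. The power tends to $\pi$.

If $s>0$, the derivative $R/p-s/\varphi(z_p)$ shows that the supremum is attained at $\max(\alpha_0,p_0)$. When $p_0\le\pi$, we have $\gamma_0=1$ and $C_0=F(\pi)+sz_\pi$. When $p_0>\pi$, we have $\alpha_0=ap_0/\pi<p_0$ and $C_0=F(\pi)+sz_{p_0}$. In both cases $C_0=F(\pi)+sz_{\pi/\gamma_0}$, and the power tends to

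$$\gamma_0\,\Phi\left(\frac{t-F(\pi)}s-z_{\pi/\gamma_0}\right)\ge\pi.$$

**Completing Proposition 2.** Choose

$$k=n,\qquad r=r^\circ,\qquad J=[\Delta-\epsilon_nb,\Delta+\epsilon_nb],\qquad \zeta=a\sqrt{\epsilon_n},\qquad \gamma=\gamma_0.$$

Appendix A.2 verifies the window condition and Equation (17). Hence $F(\pi)<t$ implies $\liminf\beta_n\ge\pi$.

The function $F$ is continuous and strictly increasing in $\pi$, and $a\le\beta_n\le1$. Together with Appendix A.3, this gives $\beta_n\to\Pi(t,s,R)$. Since $F$ is also continuous and homogeneous of degree one in its last two arguments, $\Pi(n\Delta,\sqrt{nV},L)$ has the same limit. This proves Equation (6).

For the budget statement, $F(\pi;\sqrt{nV},L)/n$ decreases strictly from infinity to zero, so the root is unique. Multiplying this root by a constant $c$ preserves regularity. The ratio $n\Delta/F$ becomes at least $\sqrt c$ if $c>1$, and at most $\sqrt c$ if $c<1$. By Equation (6), optimal power is eventually above $\pi$ in the first case and below $\pi$ in the second. Since $\beta_n(P)$ is nondecreasing in $n$, the claim follows. ∎

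### A.6 Learning the inputs

We finish the proof of Proposition 3. The first condition in Equation (9) implies (R2). By Proposition 2, $\liminf\beta_n>\pi$ then implies $F(\pi)<t$. It remains to verify the conditions of Appendix A.5.

On the second pilot block, $n(jb^2)^{-1}\sum\xi_i^2$ has mean tending to $s^2$. Its variance is at most $(\log n)\,n\mathbb E\xi^4/b^4\to0$. Centering and the error $m-r$ change the empirical standard deviation by $o_P(b/\sqrt n)$. Thus $\sqrt{n\widehat V}/b\to s$ in probability.

It follows that $\rho\sqrt{\log n}/b\to1$. Continuity and scale invariance of $p_0$ give $\gamma\to\gamma_0$. Also $\rho/(b\zeta^{3/2})=O_P((\log n)^{-1/8})$. This verifies Equation (17).

On the test block, Equation (9) gives

$$\sum_i\xi_i^4=o_P(b^4/\log^2n),\qquad \sum_i(m-r)^2(H_i)=o_P(b^2/\log n).$$

Moreover, $\bar X-\Delta=O_P(b/\sqrt n)$. Hence $\max_i|X_i^r-\bar X|=o_P(\rho)$, which is the window condition.

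**Cell means.** Let history $h$ have probability $p_h$, and let $v_{h,w}$ be the conditional variance of $Z$ in its arm $w$. Then $\sum_hp_h(v_{h,+}+v_{h,-})\le2V$.

A cell count $B$ is binomial with parameters $(j,p_h/2)$. It satisfies $\Pr(B=0)\le e^{-jp_h/2}$ and $\mathbb E[B^{-1};B>0]\le2\,\mathbb E(B+1)^{-1}\le4/(jp_h)$. Since $jp_h\ge\log^2n$,

$$\mathbb E\|r-m\|_2^2\le\frac{2V}{\log^2n}+2e^{-(\log n)^2/2}.$$

This proves the second condition in Equation (9). Also $\max|r-m|^2\le n\|r-m\|_2^2=o_P(b^2)$, and (R1) forces $d+\max|m|\to L$. These facts prove the third condition. ∎

### A.7 The loss from betting and from Gaffke's test

We prove Proposition 4 in the normalization of Equation (12). Here $s,R>0$ and $t=F(\pi)<\infty$. Take $p,x,y$ from Equation (15). Then $y>0$ and $Rx+sy=t$.

**Betting.** Betting tests are valid, so their upper limiting power is at most $\pi$. Suppose it equals $\pi$. Let $N_{1,n}$ and $N_{2,n}$ be the sums of $\xi_i/\sqrt{nV}$ over the two halves of the experiment. Along a subsequence,

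$$(\psi_n,N_{1,n},N_{2,n})\Rightarrow(\psi,N_1,N_2),\qquad \mathbb E\psi=\pi,$$

where $N_1,N_2$ are independent centered normals of variance $1/2$. Put $\Lambda_i=e^{-x/2-yN_i-y^2/4}$.

For $\epsilon>0$, Lemma 6 supplies a null $Q$ with parameters $(x+\epsilon,y)$ and a null $Q'$ with parameters $(t/R+\epsilon,0)$. Draw the first half from $Q$. Draw the second half from $Q'$ if $N_{1,n}\le u$, and from $Q$ otherwise. Each factor has conditional mean at most one under this law, so the answer probability is at most $a$.

Bound this law below by the corresponding products of $q$ times $P^n$. Equation (14) and Fatou's lemma, followed by $\epsilon\downarrow0$, give

$$\mathbb E\left[\psi\Lambda_1\left(\Lambda_2\mathbf 1\{N_1>u\}+e^{-t/(2R)}\mathbf 1\{N_1\le u\}\right)\right]\le a,\qquad -\infty\le u<\infty. \tag{18}$$

Put $N=N_1+N_2$ and $\Lambda=\Lambda_1\Lambda_2$. Taking $u=-\infty$ gives $\mathbb E[\psi\Lambda]\le a$. With $\nu$ as in Appendix A.3, the nonnegative variable $(\mathbf 1\{N>z_\pi\}-\psi)(1-\nu\Lambda)$ then has mean at most zero. Hence $\psi=\mathbf 1\{N>z_\pi\}$ almost surely, and $\mathbb E[\psi\Lambda]=a$.

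Writing $v=\sqrt2(z_\pi-N_1)$, we obtain

$$\mathbb E[\psi\Lambda_2\mid N_1]=e^{-x/2}\Phi(-v-y/\sqrt2),\qquad \mathbb E[\psi e^{-t/(2R)}\mid N_1]=e^{-t/(2R)}\Phi(-v).$$

Since $y>0$, the ratio of the second quantity to the first tends to infinity as $N_1\to-\infty$. For sufficiently negative finite $u$, the left side of Equation (18) therefore exceeds $\mathbb E[\psi\Lambda]=a$. This is a contradiction.

**Gaffke's test.** For the scores $X_i=X_i^{r^\circ}$, we have $\max|X_i|/b\to0$ and $\sum X_i^2/b^2\to s^2$ in probability. Conditional on the data, Lindeberg's theorem shows that $\sum(G_i-1)X_i/b$ is asymptotically normal with variance $s^2$.

The test's conditional probability is therefore $\Psi(\Sigma/b)+o_P(1)$, where $\Psi(c)=\Pr(sN'+RG_0>c)$ and $N'$ is an independent standard normal. Its limiting power is $\Phi\{(t-C_G)/s\}$, where $\Psi(C_G)=a$. Since $t+sz_\pi=sz_p+Rx$,

$$\Psi(t+sz_\pi)>\Pr(N'>z_p)\Pr(G_0>x)=pe^{-x}=a.$$

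Thus $C_G>t+sz_\pi$, and the limiting power is below $\pi$. ∎

### A.8 The limiting rate and sequential learning

**Proposition 5(i).** The right side of Equation (10) equals $\max_{0\le\lambda\le1/L}(\lambda\Delta-\lambda^2V/2)$. After multiplication by $n$, it converges to

$$g=\sup_{u\ge0,\ uR\le1}(ut-u^2s^2/2)\in(0,\infty).$$

Let $u=\min(1/R,t/s^2)$, $y=us$, and $x=(t-us^2)/R$, with $x=0$ when $R=0$. Then $Rx+sy=t$ and $x+y^2/2=g$. Apply Lemma 6 to $(1+\epsilon)(x,y)$ and use $D(P\|Q)\le-\mathbb E\log q$. Letting $\epsilon\downarrow0$ gives $\limsup nI_H\le g$.

Conversely, fix $u\ge0$ with $uR<1$, and let $v=uX^{r^\circ}/b$. The factor $1+v$ is eventually valid and bounded away from zero. Equation (2) and (R2) give

$$n\mathbb Ev\to ut,\qquad n\mathbb Ev^2\to u^2s^2,\qquad n\mathbb E[v^2;|v|>\epsilon]\to0\quad\text{for every }\epsilon>0.$$

Since $\log(1+v)=v-v^2/2+O(v^2\min\{1,|v|\})$, we obtain $\liminf nI_H\ge ut-u^2s^2/2$. Taking the supremum over $u$ proves part (i).

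**Proposition 5(ii).** The factors are predictable and valid, so Ville's inequality controls the error. The laws are regular at $n=\lceil1/\Delta\rceil$. Part (i) gives $I_H=\Delta/L-V/(2L^2)+o(\Delta)$, which has order $\Delta$.

Let $\tau_0$ be the time at which all cells have been observed. Then $\mathbb E\tau_0=O(1)$. Put $\rho=\Delta+\|\xi\|_\infty\to0$ and $e_i=\|r_i-m\|_2^2$.

For $i>\tau_0$, the error $r_i(h)-m(h)$ is half the difference of two cell averages of $\xi$. Hence $|r_i-m|\le\rho$, $|X_i^{r_i}|\le2\rho$, and $L_{r_i}\to L$ uniformly. Given the past, the score has mean $\Delta$ and second moment $\Delta^2+V+e_i$. For a constant $C$, Taylor expansion and $e_i\le\rho\Delta+e_i^2/(\rho\Delta)$ give

$$\mathbb E[\log f_i\mid\text{past}]\ge I_H-o(\Delta)-\frac{Ce_i^2}{\rho\Delta}.$$

The $o(\Delta)$ term is deterministic and does not depend on $i$.

The two cells of a history have the same mean of $\xi$, so both averages may be centered. An average of $j$ centered cell residuals has fourth moment $O(\rho^2V/j^2)$. Each cell count stays at $j$ for a geometric number of trials, with bounded mean and independently of the residuals. Summing over $j$ and the finitely many cells gives $\mathbb E\sum_{i>\tau_0}e_i^2=O(\rho^2V)$.

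Log increments are $O(\rho)$. Optional stopping at $\tau\wedge j$ therefore yields

$$\ell+O(\rho)\ge\{I_H-o(\Delta)\}\,\mathbb E(\tau\wedge j-\tau_0)_+-O(\rho V/\Delta).$$

Let $j\to\infty$. Since $V=O(\Delta)$ and $\rho\to0$, we obtain $\mathbb E\tau\le(1+o(1))\ell/I_H$. Proposition 1 supplies the reverse inequality. ∎
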